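\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=26mm]{geometry}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}[1][Proof]{\noindent #1.}{\hspace*{\fill}$\Box$\medskip}

\title{\bf Average-Case Complexity of the Steklov Trajectory\\ for Univariate Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sf Ar{\i}kan, Burachik and Kaya proposed to minimize a univariate function by following a critical point of its moving average as the window shrinks. For a coercive function with finitely many local extrema, all of different values, this trajectory ends at the global minimizer, provided that it is continued through its turning points. We determine its cost on random problems, counting one step each time an end of the window reaches a local extremizer. The worst case is quadratic. For $n$ independent data values with a common continuous distribution, we obtain a closed formula for the mean cost. It grows like $n^\kappa$, where $\kappa=(\sqrt{17}-1)/2=1.5615\ldots$ The same exponent, with an explicit constant, governs the average over all orderings of the critical values of a monic polynomial of even degree $n$ with $n-1$ real critical points. We then prove that the exponent is universal for a class of Gaussian objectives that can be approximated by stationary processes of finite range: the cost is $n^{\kappa+o(1)}$ in probability. The class includes polynomials of degree $n$ on $[-1,1]$ with independent standard normal Chebyshev coefficients. For these, the trajectory also passes, with probability tending to one, through at least $n^{\kappa-o(1)}$ singular points of the differential equation of the original method.}
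\end{abstract}

\begin{verse}{\em Key words}\/: {\sf Global optimization, Steklov regularization, trajectory methods, average-case complexity, mountain climbing, random polynomials.}
\end{verse}

\section{Introduction}

A moving average replaces the value of a function $f$ at $x$ by its mean over a window $[x-t,x+t]$. The result is the Steklov function $\mu(x,t)$. Ar{\i}kan, Burachik and Kaya~\cite{ABK} showed that a wide window convexifies many coercive functions. They proposed to minimize $f$ by tracking a critical point of $\mu(\cdot,t)$, through an ordinary differential equation (ODE), as $t$ decreases to zero, and they proved that this works for quartic polynomials. On their random polynomials of degrees 6 to 20 the method failed in 1--7\% of the trials. Burachik and Kaya~\cite{BK} later carried it over to multivariate quartics, where it can miss the global minimizer.

In one variable, the equation $\mu_x=0$ says that the two ends of the window stand at the same height. This is the setting of the classical mountain climbing problem~\cite{Homma,Whittaker,GPY}. The classical argument, recalled in Lemma~\ref{climb}, shows that for generic $f$ the trajectory does end at the global minimizer, provided that $t$ is allowed to increase along the way. The question that remains is what this guarantee costs. The two ends may have to retrace their steps many times. With $n$ local extrema, the number $N(f)$ of steps can be of order $n$ or of order $n^2$.

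In the present paper we answer this question for several kinds of random objectives. In each case the answer is governed by
\[
\kappa:=\frac{\sqrt{17}-1}{2}=1.5615\ldots\,,\qquad\text{the positive root of }\ \kappa(\kappa+1)=4 .
\]
Theorem~\ref{exact} gives the mean of $N(f)$ in closed form for independent, identically distributed data. It also gives the asymptotic mean over all orderings of the critical values of a polynomial of even degree whose critical points are real. Theorem~\ref{universal}, our main result, shows that $N(f)=n^{\kappa+o(1)}$ in probability for the nearly stationary Gaussian objectives of Definition~\ref{class}. No exact formula is available for these, and their correlations may decay slowly. Theorem~\ref{cheb} applies this result to polynomials on $[-1,1]$ with independent standard normal Chebyshev coefficients, and shows that the ODE of~\cite{ABK} is singular at $n^{\kappa-o(1)}$ or more points of their trajectory. Thus the trajectory is typically far shorter than in the worst case, but longer, by a power of $n$, than a list of all the local minima. Our ensembles are not meant to reproduce the experiment in~\cite{ABK}.

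The closest earlier result is due to Pete~\cite{Pete}. In his study of corner percolation he described the contours through two hikers on the graphs of simple random walks. By means of a sixth-order ODE, he found the exponent $(1+\sqrt{17})/4=(\kappa+1)/2$ for their expected length. A Brownian counterpart of these curves had been constructed by Dalang and Mountford~\cite{DM}. Random walks have independent increments, whereas our objectives have nearly independent values at distant points, and the exponent is different. To the best of our knowledge, the latter case has not been treated before. We note that $\kappa-1$ is the exponent of partial match queries in quadtrees~\cite{FGPR}.

Our exact computation cuts a graph at its largest fall. This is in the spirit of the $h$-extrema of Neveu and Pitman~\cite{NP} and of the renormalization in~\cite{LMF}. The passage to Gaussian objectives counts boxes over many scales, as Aizenman and Burchard~\cite{AB} did for other random curves. It rests on the observation that the places where the objective does not resemble independent data occupy few rows and columns at each scale. Since $\kappa>1$, they can neither lengthen nor shorten the trajectory by much.

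The paper is organized as follows. Section~2 defines the trajectory and its cost. Section~3 contains the exact results. In Section~4, we study level curves for independent data. In Section~5, we prove universality, and in Section~6 we apply it to random polynomials.

\section{The Steklov Trajectory}

For a continuous $f:\dR\to\dR$ and $t>0$, put
\[
\mu(x,t):=\frac1{2t}\int_{x-t}^{x+t}f(y)\,dy\,,\qquad a:=x-t\,,\quad b:=x+t\,.
\]
Then $\mu_x=(f(b)-f(a))/(2t)$ and, where $f$ is differentiable, $\mu_{xx}=(f'(b)-f'(a))/(2t)$. The ODE of~\cite{ABK} is $\dot x=-\mu_{tx}/\mu_{xx}$. It follows the curve $f(a)=f(b)$ for as long as $\mu_{xx}\ne0$.

\begin{definition}\rm
A continuous $f:\dR\to\dR$ is {\em generic} if it tends to $+\infty$ at $\pm\infty$, is strictly monotone on each of finitely many intervals covering $\dR$, and takes different values at different local extremizers. Its maximal intervals of monotonicity are its {\em slopes}.
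\end{definition}

An objective given on a compact interval is always extended to $\dR$ by adding the distance from the interval to the value at the nearest endpoint. This does not change its minimizers.

If two different slopes $I$ and $J$ have overlapping images, then the solutions of $f(a)=f(b)$ in $I\times J$ form a curve that is monotone in both coordinates. We call it a {\em leg}. It is parametrized by the {\em level} $f(a)$.

\begin{lemma}[Mountain Climbing]\label{climb}
Let $f$ be generic, with global minimizer $x^*$. The set $\{(a,b):a<b,\ f(a)=f(b)\}$ has exactly one unbounded component $\Gamma$. It is a simple curve made of finitely many legs, it satisfies $a<x^*<b$, and it ends at $(x^*,x^*)$.
\end{lemma}
\begin{proof}
At a finite end of a leg, one coordinate is a local extremizer. The other is either the same extremizer or an interior point of its slope. In the second case exactly one other leg ends at that point, which we call a {\em joint}. Hence the components are simple curves. The only unbounded leg belongs to the first and last slopes, so its component must end on the diagonal. Far out on that leg, $a<x^*<b$. Off the diagonal neither coordinate can equal $x^*$, because the minimum is attained only once. The inequalities therefore persist.
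\end{proof}

We call $\Gamma$ the {\em Steklov trajectory} and denote its number of legs by $N(f)$. This is the number of iterations of the following algorithm, and it depends only on the relative order of the successive extreme values of $f$.

\begin{algorithm}\label{algo}\
\begin{description}
\item[Step 1] Place $a$ and $b$ on the first and last slopes, at a common level above all the extreme values. Let the level decrease.
\item[Step 2] Move $a$ and $b$, keeping $f(a)=f(b)$, until one of them reaches a local extremizer.
\item[Step 3] If $a=b$, report this point. Otherwise move that end on to the adjacent slope, reverse the direction of the level, and go to Step~2.
\end{description}
\end{algorithm}

We will also consider $Z(g,h):=\{(a,b):g(a)=h(b)\}$ for two piecewise strictly monotone functions with no local extreme value in common. As above, it consists of legs that meet in pairs. By an {\em arc} we mean a compact connected subset of $Z(g,h)$. Distances in the plane are taken in the maximum norm, and grid squares are closed.

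\section{Two Exactly Solvable Models}

We consider the following models.
\begin{itemize}
\item[(W)] {\em White noise.} The function $f$ is the linear interpolant of $n$ independent values with a common continuous distribution.
\item[(P)] {\em Polynomials.} The function $f$ is a monic polynomial of even degree $n$ with $n-1$ distinct real critical points. The relative order of its critical values is uniform among all strict orders with $y_1<y_2>y_3<\cdots>y_{n-1}$.
\end{itemize}
Every order in (P) is realized by a polynomial~\cite{Davis}. These orders are Arnold's snakes~\cite{Arnold}.

\begin{theorem}[Exact Averages]\label{exact}
In model {\rm(W)}, for every $n\ge1$,
\begin{equation}\label{closed}
\E N(f)=\frac1{\sqrt{17}}\left[\binom{n+\kappa}{n}-(-1)^n\binom{\kappa}{n}\right],
\end{equation}
which is asymptotic to $n^\kappa/(\sqrt{17}\,\Gamma(\kappa+1))$. In model {\rm(P)}, as $n\to\infty$ through even values,
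\begin{equation}\label{snake}
\E N(f)\sim\frac{\sqrt\pi\;\Gamma(\kappa+\frac12)}{4\,\Gamma(\kappa)\,\Gamma(\frac{\kappa+1}2)^2}\left(\frac{2n}\pi\right)^{\kappa}.
\end{equation}
Here $\Gamma(\cdot)$ is the gamma function.
\end{theorem}

\subsection{Words and cells}

A {\em word of height $H$} is a finite, possibly empty, sequence $w=(y_1,\ldots,y_k)$ of {\em letters} in $(0,H)$. Its {\em graph} is the linear interpolant of $0,y_1,\ldots,y_k,H$. Its {\em falls} are the positive differences $y_i-y_j$ with $i<j$. Words in any other interval of length $H$ are identified with these by translation.

A {\em cell} is a pair $(w,w')$ of words of the same height, with all letters different. If $g$ and $h$ are their graphs, then $Z(g,h)$ meets the boundary of its rectangle only at the two corners of levels $0$ and $H$, and one leg ends at each. These corners are therefore joined by a unique arc, the {\em trajectory of the cell}. We write $N(w,w')$ for its number of legs. If the data in (W), or the critical values in (P), are read outwards from the minimum, they form a cell with $N(w,w')=N(f)$.

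\begin{remark}\rm
Suppose that both graphs have $k$ slopes, and that the letters of $w'$ lie in a band which every slope of $w$ crosses. Then $N(w,w')=k^2$. This is the quadratic worst case.
\end{remark}

For levels $u<v$, let $w_1'$ be the part of $w'$ before its first letter above $v$, and $w_3'$ the part after its last letter below $u$. If there is no such letter, the part is the whole word. Let $w_2'$ be the part of $w_1'$ after its last letter below $u$.

\begin{lemma}[Splitting]\label{split}
Suppose that the largest fall in the cell $(w,w')$ occurs in $w$, from the letter $v$ to the letter $u$. Write $w=(w_1,v,w_2,u,w_3)$ and let $\overline w_2$ be $w_2$ read backwards. Then
\[
N(w,w')=N(w_1,w_1')+N(\overline w_2,w_2')+N(w_3,w_3')\,,
\]
where the three cells lie in $(0,v)$, $(u,v)$ and $(u,H)$, respectively.
\end{lemma}
\begin{proof}
The words lie in the stated intervals because the fall is the largest. Let $a_1<a_2$ be the positions of $v$ and $u$. Let $b_1$ be the first point where $h=v$, and $b_2$ the last point where $h=u$. Then $b_2<b_1$, since otherwise $w'$ would have a larger fall. The three trajectories run from the lower corner to $(a_1,b_1)$, from there to $(a_2,b_2)$, and from there to the upper corner. Their $a$-ranges meet only at $a_1$ and $a_2$, so together they form the trajectory of $(w,w')$. The two junctions are joints.
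\end{proof}

In (W) every word is {\em admissible}. In (P) the admissible words are those of even length with $y_1>y_2<y_3>\cdots$. We give the words of each length Lebesgue measure, and the empty word mass one. Put
\[
\omega(r)=\tau(r)=\frac1{1-r}\quad\text{in (W)},\qquad \omega(r)=\sec r,\quad\tau(r)=\tan r\quad\text{in (P)}.
\]
We take $H<1$ in (W) and $H<\pi/2$ in (P). In both models, $\omega'=\omega\tau$ and $\tau'=\omega^2$. The admissible words of height $r$ have total mass $\omega(r)$. In (P) this is Andr\'e's theorem on alternating permutations, which also shows that the words $y_1<y_2>\cdots$ of odd length have mass $\tan r$; see~\cite{FS}.

For $0\le r\le H$, let $V(H,r)$ be the mass of the admissible words of height $H$ with no fall larger than $r$. Let $P_{H,r}$ be the normalized measure on these words.

\begin{lemma}[Laws of the Pieces]\label{laws}
We have $V(H,r)=\omega(r)\,e^{(H-r)\tau(r)}$. If $w'$ has law $P_{H,r}$, $r<v<H$ and $u=v-r$, then $w_1'$, $w_2'$ and $w_3'$ have laws $P_{v,r}$, $P_{r,r}$ and $P_{H-v+r,r}$, respectively.
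\end{lemma}
\begin{proof}
Cut a word at those of its successive records that exceed $r$. It has no fall larger than $r$ exactly when it consists of an admissible word in $(0,r)$ and then of records $v_1<\cdots<v_k$ in $(r,H)$, each followed by a block of letters in $(v_i-r,v_i)$. Here null sets are ignored. A block is arbitrary in (W), and alternating of odd length in (P), so its mass is $\tau(r)$. Summing $\omega(r)\,\tau(r)^k(H-r)^k/k!$ over $k$ gives $V$.

Under $P_{H,r}$ the records thus form a Poisson process on $(r,H)$, with independent blocks attached. Discarding the records above $v$ gives the law of $w_1'$. Reversing a word and replacing each letter $y$ by $H-y$ preserves $P_{H,r}$, which gives the law of $w_3'$. The same fact applied to $w_1'$ gives the law of $w_2'$.
\end{proof}

\subsection{The mean number of legs}

\begin{proposition}\label{mean}
Let $\psi$ solve
\begin{equation}\label{ode}
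\psi''=4\,\omega^2\,\psi\,,\qquad\psi(0)=1\,,\quad\psi'(0)=0\,.
\end{equation}
If $w$ and $w'$ are independent with law $P_{H,d}$, then $\E N(w,w')=\psi(d)+(H-d)\,\psi'(d)$. In particular, for unrestricted words the mean is $\psi(H)$, which increases with $H$.
\end{proposition}
\begin{proof}
Denote the mean by $F(H,d)$. A cell without falls has one leg. Suppose instead that the largest fall is $r$, and that it starts at the letter $v$ of $w$. Then $w_1$, $\overline w_2$ and $w_3$ range independently over the admissible words of heights $v$, $r$ and $H-v+r$ with no fall larger than $r$. Their joint mass is
\[
V(v,r)\,\omega(r)\,V(H-v+r,r)=\omega(r)^2\,V(H,r)\,.
\]
The word $w'$ has mass $V(H,r)$, and the two words may exchange roles. By Lemmas~\ref{split} and~\ref{laws},
\begin{multline}\label{volterra}
V(H,d)^2F(H,d)=V(H,0)^2\\
+2\int_0^d\omega(r)^2\,V(H,r)^2\int_r^H\big[F(v,r)+F(r,r)+F(H-v+r,r)\big]\,dv\,dr\,.
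\end{multline}
A cell with $i$ and $j$ letters has at most $(i+1)(j+1)$ legs, so $F$ is bounded on compact subsets of its domain. By Gronwall's inequality, \eqref{volterra} has only one such solution.

For the proposed solution, $F(H,0)=1$ and the bracket equals $F(H,r)+2\psi(r)$. Also $\partial_r\log V(H,r)=(H-r)\,\omega(r)^2$. After differentiation, \eqref{volterra} therefore reduces to $\partial_dF(H,d)=4(H-d)\,\omega(d)^2\psi(d)$. This holds by~\eqref{ode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Let $k!\,s_k$ be the sum of $N$ over all permitted orders of $k$ values. Then $s_kH^k$ is the integral of $N$ over the permitted sequences in $(0,H)^k$. A sequence whose minimum is $H-y$ corresponds to a cell of height $y$. Hence
\[
\sum_{k\ge1}s_kH^k=\int_0^H\omega(y)^2\psi(y)\,dy=\frac{\psi'(H)}4\,.
\]
In (W), since $2\kappa+1=\sqrt{17}$, the solution of \eqref{ode} is
\begin{equation}\label{psi}
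\psi(H)=\frac{(\kappa+1)(1-H)^{-\kappa}+\kappa\,(1-H)^{\kappa+1}}{\sqrt{17}}\,.
\end{equation}
So $\psi'(H)/4=[(1-H)^{-\kappa-1}-(1-H)^\kappa]/\sqrt{17}$. As $\E N(f)=s_n$, this proves \eqref{closed}.

In (P), the substitution $z=\sin^2H$ gives
\[
\psi(H)=(\cos H)^{-\kappa}\;{}_2F_1\big(-\tfrac\kappa2,-\tfrac\kappa2;\tfrac12;\sin^2H\big)\,.
\]
By Gauss's summation formula, $\psi(H)\sim A\,(\pi/2-H)^{-\kappa}$ as $H\uparrow\pi/2$, where $A=\sqrt\pi\,\Gamma(\kappa+\frac12)/\Gamma(\frac{\kappa+1}2)^2$. The singular points of \eqref{ode} nearest to $0$ are $\pm\pi/2$. They are regular singular, with exponents $-\kappa$ and $\kappa+1$. Singularity analysis~\cite[Chapter~VI]{FS} gives, for odd $k$,
\[
s_k\sim\frac{A}{2\,\Gamma(\kappa)}\left(\frac2\pi\right)^{k+\kappa+1}k^\kappa\,.
\]
The mean is $s_{n-1}$ divided by the coefficient of $H^{n-1}$ in $\tan H$, which is asymptotic to $2\,(2/\pi)^n$. This proves \eqref{snake}.
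\end{proof}

\begin{remark}\rm
For $n=1,\ldots,5$, formula \eqref{closed} gives $n!\,\E N(f)=1,2,10,56,368$. As a check, among the 120 orders of five values, $N$ equals $1$, $3$, $5$ and $9$ for $16$, $88$, $14$ and $2$ orders, respectively.
\end{remark}

\section{Level Curves of White Noise}

We first show that the coarse shape of $Z(g,h)$ is determined by a few extreme values.

\begin{definition}\rm
A {\em skeleton} of $(g,h)$ consists of an increasing sequence of {\em nodes} for each function, alternately local maximizers and local minimizers, with two properties. Between consecutive nodes, each function stays between its values at those nodes. Every value at a maximizing node, of either function, exceeds every value at a minimizing node.

The nodes cut the plane into {\em boxes}, arranged in rows and columns. A side of a box is a {\em door} if $g(a)-h(b)$ has opposite signs at its ends. A {\em chain} is a finite sequence of distinct boxes in which consecutive boxes share a door.
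\end{definition}

Doors and chains depend only on the relative order of the values at the nodes.

\begin{lemma}[Shadowing]\label{shadow}\
\begin{itemize}
\item[(i)] Every box has exactly two doors, and $Z(g,h)$ avoids its other sides. The level of $Z(g,h)$ is the value of a maximizing node on one door, and of a minimizing node on the other.
\item[(ii)] The boxes met by an arc that lies in the union of the boxes form a chain. All of them, except possibly the first and the last, are crossed from door to door.
\item[(iii)] Every chain contains an arc that meets all its boxes.
\end{itemize}
\end{lemma}
\begin{proof}
The sign of $g(a)-h(b)$ is positive at the corner of type (max, min) and negative at the opposite corner. Hence exactly one door ends at the corner (max, max), and exactly one at (min, min). Along any side, $g(a)-h(b)$ stays between its end values. This gives (i), and (ii) follows.

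For (iii), glue the boxes of the chain into a strip. Each of its two end doors contains an odd number of points of $Z(g,h)$, since the sign changes at each such point. The curves of $Z(g,h)$ in the strip can end only at these points. So one of them joins the two end doors.
\end{proof}

A {\em white noise pair} $(g,h)$ consists of the linear interpolants of two sequences, indexed by the integers, whose letters are independent with a common continuous distribution. Only their order affects which unit squares the curves pass through, so we may take them uniform on $(0,1)$.

Given $\rho\in(0,1)$, put $u=\rho/2$ and $v=1-\rho/2$. Letters below $u$ are {\em low marks} and letters above $v$ are {\em high marks}. A {\em run} is a maximal string of successive marks of one kind. The most extreme marks of the runs form a skeleton.

An event holds {\em with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of the size parameter, $m$ or $n$.

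\begin{lemma}[Long Arcs Are Rare]\label{arm}
For a white noise pair, the probability that a given unit square meets an arc of diameter at least $m$ is at most $m^{\kappa-2+o(1)}$.
\end{lemma}
\begin{proof}
By stationarity, it suffices to bound the expected number of such squares in $[0,m]^2$ by $m^{\kappa+o(1)}$. Take $\rho=(\log m)^2/m$. W.o.p., each sequence has $O(\log^2m)$ marks in $[-m,2m]$, a mark in every subinterval of length $m/2$, and no slope there longer than $\log^2m$. Assume that this is so. Points of $Z(g,h)$ with level outside $(u,v)$ then account for $O(\log^4m)$ squares.

Any other point of $Z(g,h)\cap[0,m]^2$ lies in a rectangle $A\times B$, where $A$ and $B$ are components of $\{u<g<v\}$ and $\{u<h<v\}$. If it lies on an arc of diameter at least $m$, then its curve leaves this rectangle. The point thus lies on an arc $\sigma$ that joins two different corners through the interior.

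From a corner of level $u$, follow the curve until its level first equals
\[
y:=\min\{\sup\nolimits_Ag,\ \sup\nolimits_Bh\}\,.
\]
Call this arc an {\em ascent}. It is the trajectory of the cell formed by the letters that precede the first passages to $y$. Define {\em descents} from corners of level $v$ symmetrically.

If the ends of $\sigma$ have different levels, then $\sigma$ is an ascent. Suppose that both have level $u$ and that they differ in, say, the coordinate $a$. Then $a$ sweeps all of $A$, so $y=\max_Ag$. The coordinate $b$ cannot go beyond its first passage to $y$, because $h$ exceeds $y$ just afterwards. Hence $\sigma$ has exactly one point of level $y$, and is the union of two ascents. Likewise, if both ends have level $v$, it is the union of two descents.

An ascent is specified by a low mark and a direction in each sequence. Fix these. The letters read from there on are independent and uniform. Inserting or deleting initial letters that belong to $(u,y)$ changes neither $y$ nor the sequence that attains it. So, given $y$, the two initial words are independent with law $P_{y-u,y-u}$. By Proposition~\ref{mean} and \eqref{psi}, the ascent has on average at most $\psi(1-\rho)\le\rho^{-\kappa}$ legs. The same holds for descents. The expected number of choices of marks and directions is $O(\log^4m)$, and each leg meets $O(\log^2m)$ squares. The bound follows.
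\end{proof}

\section{Gaussian Objectives}

\begin{definition}\label{class}\rm
A sequence of continuous centred Gaussian processes $f_n$ on $[0,n]$ is {\em nearly stationary} if the following conditions hold for some $\beta\in(0,1]$.
\begin{itemize}
\item[(a)] Almost surely $f_n$ is generic. We have $\Var f_n(x)\le1/\beta$ and $\E(f_n(x)-f_n(y))^2\le|x-y|^2/\beta$. For every $\varepsilon>0$, w.o.p.\ no interval $[i,i+1]$ contains more than $n^\varepsilon$ local extremizers.
\item[(b)] Let $\alpha\in(0,1/2)$ and $L=\lceil n^\alpha\rceil$. For large $n$, one can couple $f_n$ with a continuous centred Gaussian process $X$ on $\dR$ so that w.o.p.
\begin{equation}\label{approx}
|f_n-X|\le L^{-\beta}\quad\text{on }[L,n-L]\,.
\end{equation}
The law of $X$ is invariant under integer shifts, its values at distance at least $L$ are uncorrelated, and
\[
\beta\le\Var X(x)\le\Var X(0)=1\,,\qquad\E(X(x)-X(y))^2\le\min\{|x-y|^2/\beta,\ 4-\beta\}\,.
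\]
\end{itemize}
\end{definition}

Model (W) with standard normal values is an example, with $X$ the interpolant of a doubly infinite sequence. Section~6 gives an analytic example whose correlations decay only like the inverse of the distance.

\begin{theorem}[Universality]\label{universal}
Let $(f_n)$ be nearly stationary, and let $\varepsilon>0$. Then $N(f_n)\le n^{\kappa+\varepsilon}$ w.o.p., and $N(f_n)\ge n^{\kappa-\varepsilon}$ with probability tending to one.
\end{theorem}

We use two known facts. First, let $Y$ be a continuous centred Gaussian process on a unit interval or square, with $\Var Y\le\varsigma^2$ and $\E(Y(z)-Y(z'))^2\le K^2|z-z'|^2$. Dudley's bound and the Borell--TIS inequality~\cite{AT} give
\begin{equation}\label{borell}
\Prob(\max Y>CK+y)\le e^{-y^2/(2\varsigma^2)}\qquad(y>0)\,,
\end{equation}
with an absolute constant $C$. Second, for $X$ as in Definition~\ref{class} and a compact interval $A$ of length at most $n$,
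\begin{equation}\label{anti}
\sup_y\,\Prob\big(|\max\nolimits_AX-y|\le\delta\big)\le C_\beta\,\delta\sqrt{\log(n/\delta)}\qquad(0<\delta<1)\,.
\end{equation}
Indeed, for a finite centred Gaussian family with variances in $[\beta,1]$, Theorem~3 of~\cite{CCK} bounds the left side by a constant times $\delta\,(e_*+\sqrt{1+\log(1/\delta)})$, where $e_*$ is the expected maximum of the standardized family. Here $e_*=O(\sqrt{\log n})$ by \eqref{borell}, and one passes to the limit over finite subsets of $A$.

\subsection{Comparison with white noise}

We fix the parameters in the following order. Let $\varepsilon\in(0,1/50)$. Choose a small $\alpha\le\varepsilon\beta/40$, and put $\gamma=\alpha\beta/20$. Take $L$ and $X$ from Definition~\ref{class}. An integer $T$ will be chosen later. Put
\[
M=\lceil n^{\gamma/T}\rceil\,,\qquad R=M^T=n^{\gamma+o(1)}\,,\qquad\Lambda=\log^2n\,,\qquad\delta=L^{-\beta}\,.
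\]
Throughout, $n$ is large and $f=f_n$.

We use the nested grids of squares of side $M^k$, $k\ge0$, so that each square has $M^2$ {\em children}. Let $Q=I\times J$ be a grid square of side $\ell\ge n^\varepsilon$, and put $s=\ell/R$. Write $jI$ for the interval of length $j\ell$ concentric with $I$. We call $Q$ {\em regular} if $9I$ and $9J$ are disjoint subsets of $[0,n]$. An {\em exit arc} of $Q$ is a simple arc of $\{f(a)=f(b)\}$ that starts in $Q$ and is stopped when it first reaches distance $\ell$ from its starting point.

\begin{lemma}[Comparison]\label{compare}
To each regular square $Q$ one can attach a white noise pair $(g_Q,h_Q)$ and an event $E_Q$ of probability $1-O(1/R)$ with the following properties. Put $m=\lceil7R\Lambda\rceil$, and call an arc of $Z(g_Q,h_Q)$ {\em long} if it lies in $[0,m]^2$ and has diameter at least $R/(3\Lambda)$. If $E_Q$ and \eqref{approx} hold, then:
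\begin{itemize}
\item[(i)] the number of subsquares of $Q$ of side $s$ in which an exit arc starts is at most $\Lambda^8$ times the number of unit squares of $[0,m]^2$ that meet a long arc;
\item[(ii)] if an exit arc of $Q$ meets $\nu$ squares of side $s$, then some long arc meets at most $\Lambda^8\nu$ unit squares.
\end{itemize}
These objects are independent for any family of squares whose intervals $9I$, $9J$ are all disjoint.
\end{lemma}
\begin{proof}
{\sc Step 1: Construction.} Cut each of $7I$ and $7J$ into $7R^3$ intervals of length $w=\ell/R^3$. Note that $w/L\ge n^{\varepsilon/2}$. Remove the last piece of length $L$ from each interval, and call the rest a {\em core}. The restrictions of $X$ to the cores are independent and identically distributed.

Let $S^+$ and $S^-$ be the maximum and minimum of $X$ on a core. By \eqref{anti} they have no atoms, so we can choose $v$ with
\[
\Prob(S^+>v)=\Prob(S^-<-v)=R^{-2}.
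\]
A core carries the high mark $S^+$ if $S^+>v$. Otherwise, it carries the low mark $S^-$ if $S^-<-v$. Place the successive marks of $7I$ at $1,2,\ldots$, and extend the sequence in both directions by independent copies. Do the same for $7J$. This gives a white noise pair $(g_Q,h_Q)$.

Let $E_Q$ be the event that, in $7I\cup7J$:
\begin{itemize}
\item[(1)] $|X|\le v$ on the removed pieces;
\item[(2)] no core has both $S^+>v$ and $S^-<-v$;
\item[(3)] the absolute values of the marks differ from each other, and from $v$, by more than $2\delta$;
\item[(4)] every interval of length $s\Lambda$ contains a core with $S^+>v$ and a core with $S^-<-v$, and no interval of length $s$ meets more than $\Lambda$ marked cores.
\end{itemize}
The independence statement holds because $\ell\ge L$.

{\sc Step 2: The probability of $E_Q$.} Let $p=\Prob(\max_{[0,L]}X>v)$. A core contains at least $w/(3L)$ integer translates of $[0,L]$ at mutual distance at least $L$. Hence $p\le6R^{-2}L/w$, and (1) fails with probability $O(RL/w)=O(1/R)$. Since $\Prob(X(0)>v)\le L/w$, we also have $v\ge\sqrt{(2-o(1))\log(w/L)}$.

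For (2), cover a core by $O(w/L)$ consecutive intervals of length $L$. The probability that $X>v$ somewhere in one of them and $X<-v$ somewhere in another, not adjacent to it, is $O((pw/L)^2)=O(R^{-4})$. For equal or adjacent intervals, apply \eqref{borell} to $X(x)-X(y)$ on $O(wL)$ unit squares. The resulting bound is
\[
O(wL)\,\exp\Big(-\frac{(2v-O(1))^2}{2(4-\beta)}\Big)\le L^2\,(L/w)^{\beta/4}\le R^{-4},
\]
because $4/(4-\beta)>1+\beta/4$. There are $14R^3$ cores, so (2) fails with probability $O(1/R)$.

By \eqref{anti} and independence, (3) fails with probability $O(R^6\delta\sqrt{\log n})=O(1/R)$. Binomial tail bounds show that (4) holds w.o.p.

{\sc Step 3: A common skeleton.} Assume $E_Q$ and \eqref{approx}. In each of $7I$ and $7J$, discard the first and last runs of marks. In each remaining run, take the core of the most extreme mark. Place a node at the maximizer of $f$ on that core if the mark is high, and at its minimizer if it is low.

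Consider a high node. Between it and a neighbouring low mark or low node, but outside its own core, $X$ lies more than $2\delta$ below the mark of the node, by (1)--(3). So $f$ lies below its value at the node. The same applies to low nodes. The nodes therefore form a skeleton for $(f|_{7I},f|_{7J})$. By (3), their values are ordered like the corresponding marks, which form a skeleton for $(g_Q,h_Q)$. The two skeletons have the same chains.

The kind of mark changes only once between consecutive nodes. By (4), the boxes for $f$ therefore have sides at most $2s\Lambda$, and they cover $5I\times5J$. The boxes for $(g_Q,h_Q)$ lie in $[0,m]^2$ and have sides at most $3\Lambda^2$. Thus a box for $f$ meets at most $\Lambda^3$ squares of side $s$, such a square meets at most $\Lambda^3$ boxes, and a box for $(g_Q,h_Q)$ meets at most $\Lambda^5$ unit squares.

The boxes met by an exit arc form a chain that spans at least $R/(2\Lambda)$ rows or columns. By Lemma~\ref{shadow}(iii), the same chain for $(g_Q,h_Q)$ contains a long arc that meets all its boxes. The three counts above now give (i) and (ii).
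\end{proof}

In each half of the proof of Theorem~\ref{universal} we will impose a condition on $(g_Q,h_Q)$. We call $Q$ {\em good} if it is regular, $E_Q$ occurs and that condition holds. We will choose $T$ so that
\begin{equation}\label{rare}
\Prob(Q\text{ is not good})\le M^{-5}\quad\text{for every regular }Q\,.
\end{equation}

\begin{lemma}[Sparse Defects]\label{sparse}
Assume \eqref{rare}. Then, w.o.p., every grid square of side between $Mn^\varepsilon$ and $Mn$ has at most $M\Lambda$ children that meet $[0,n]^2$ and are not good.
\end{lemma}
\begin{proof}
The irregular children lie near the diagonal or near the boundary of $[0,n]^2$, and there are $O(M)$ of them. Among the regular children that are not good, choose a maximal family whose intervals $9I$, $9J$ are all disjoint. It has $K=\lceil\log n\rceil$ or more members with probability at most $(M^2M^{-5})^K$. So, w.o.p., this happens for no parent square. By maximality, every regular child that is not good then lies in one of $O(K)$ rows or columns of children. Their number is $O(KM)$.
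\end{proof}

\subsection{The upper bound}

Here the condition is that at most $R^{\kappa+\varepsilon}/\Lambda^8$ unit squares of $[0,m]^2$ meet a long arc. By Lemma~\ref{arm} and Markov's inequality, it fails with probability at most $R^{-\varepsilon/2}$. Take $T\ge12/\varepsilon$. Then \eqref{rare} holds and $M^2\le R^\varepsilon$. We may assume \eqref{approx}, the conclusion of Lemma~\ref{sparse}, and the bound on the number of extremizers in Definition~\ref{class}(a).

Let $U_k$ be the largest number of unit squares of $[0,n]^2$ that $\Gamma$ meets within one grid square of side $M^k$. Since $\Gamma$ is unbounded, an exit arc starts at each of its points in a regular square. By Lemma~\ref{compare}(i), $\Gamma$ meets at most $R^{\kappa+\varepsilon}$ of the $R^2$ subsquares of a good square. Treating good children and the others separately, we get
\[
U_k\le M^2R^{\kappa+\varepsilon}\,U_{k-1-T}+M\Lambda\,U_{k-1}\qquad(n^\varepsilon\le M^{k-1}\le n)\,.
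\]
For smaller $k$ we have $U_k\le(Mn^\varepsilon)^2$. Since $1+M\Lambda\le M^\kappa$, induction gives
\[
U_k\le(Mn^\varepsilon)^2\,M^{k(\kappa+2\varepsilon)}.
\]
Take the least $k$ with $M^k\ge n$. As $M\le n^\varepsilon$, the trajectory meets at most $n^{\kappa+8\varepsilon}$ unit squares of $[0,n]^2$. Each of them meets $O(n^{2\varepsilon})$ legs. A leg that leaves $[0,n]^2$ uses the first or the last slope, and there are $O(n^{1+\varepsilon})$ such legs. Thus $N(f)\le n^{\kappa+11\varepsilon}$ w.o.p. Since $\varepsilon$ is arbitrary, the upper bound in Theorem~\ref{universal} is proved.

\subsection{The lower bound}

We first apply the upper bound to white noise, in order to turn the mean \eqref{closed} into a bound that holds with high probability.

\begin{lemma}[Long Arcs Are Tortuous]\label{tort}
Let $\theta\in(0,1)$ and $c=\theta/30$. For a white noise pair and large $m$, the following holds with probability at least $1-m^{-c}$: every arc in $[0,m]^2$ of diameter at least $m^{1-c}$ meets at least $m^{\kappa-\theta}$ unit squares.
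\end{lemma}
\begin{proof}
{\sc Step 1: One cell.} In model (W) with $j$ values, $N\le(j+1)^2$ always. For every $\eta>0$, we have just shown that $N\le j^{\kappa+\eta}$ w.o.p. The mean of $N$ has order $j^\kappa$, so $\Prob(N\ge\E N/2)\ge j^{-o(1)}$.

Put $\rho=m^{-1+10c}$, and take two independent words with law $P_{1-\rho,1-\rho}$. With probability bounded away from zero, their total length lies between $1/\rho$ and $2/\rho$. Given that it is $j-1$, their number of legs is distributed as in model (W) with $j$ values. Since $10c\kappa<\theta$, this cell has at least $m^{\kappa-\theta}$ legs with probability at least $m^{-c/2}$.

{\sc Step 2: Many rows and columns.} Use the skeleton of the marks with parameter $\rho$, reading both sequences from the index $-m$ onwards. W.o.p.\ its boxes cover $[0,m]^2$, and those that meet this square have sides at most $m^{1-9c}$.

Call a letter {\em extreme} if it lies within $m^{-1+3c}$ of $0$ or $1$. W.o.p., in each sequence, every subinterval of $[0,m]$ of length $m^{1-2c}/10$ contains extreme letters of both kinds. With probability $1-O(m^{-2c})$, neither sequence has two extreme letters in $[0,m]$ within distance $3m^{1-8c}$. Assume these events, and put $k=\lceil m^c\rceil$.

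Let $\sigma$ be an arc as in the statement. We may suppose that its $a$-projection has length at least $m^{1-c}$. If its boxes could be covered by $k+2$ rows and columns, then some subarc would avoid the covering columns and have an $a$-projection of length at least $m^{1-2c}/10$. It would lie in the covering rows, so its $b$-projection would have length at most $2m^{1-8c}$. Its level takes extreme values of both kinds, so $h$ would have two extreme letters too close together.

By K\"onig's theorem, $\sigma$ therefore meets $k+2$ boxes that lie in different rows and different columns. By Lemma~\ref{shadow}(ii), it crosses from door to door all the boxes of a chain that includes $k$ such boxes.

{\sc Step 3: Independence.} Between two consecutive nodes there is exactly one word that separates marks of opposite kinds. Each box thus contains one cell, formed by two such words read upwards. An arc that crosses the box passes from level $u$ to level $v$ inside it, by Lemma~\ref{shadow}(i). So it contains the trajectory of that cell.

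Condition on the two sequences of values of the marks, but not on their positions. This fixes the chains, while the words between marks remain independent with law $P_{1-\rho,1-\rho}$. There are $O(m^4)$ chains within the first $3m$ rows and columns. For each chain that has $k$ boxes in different rows and columns, the cells of those $k$ boxes are independent. By Step~1, they all have fewer than $m^{\kappa-\theta}$ legs with probability at most $\exp(-m^{c/2})$. A union bound finishes the proof, because different legs pass through the interiors of different unit squares.
\end{proof}

We return to $f$. The condition on $(g_Q,h_Q)$ is now the conclusion of Lemma~\ref{tort}, with $\theta=\varepsilon/2$ and with $m$ as in Lemma~\ref{compare}. Take $T\ge6/c$, so that \eqref{rare} holds. Assume \eqref{approx} and the conclusion of Lemma~\ref{sparse}. By Lemma~\ref{compare}(ii),
\begin{equation}\label{rich}
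\text{an exit arc of a good square of side $\ell$ meets at least $R^{\kappa-\varepsilon}$ squares of side $\ell/R$.}
\end{equation}
Put $\lambda=\kappa-2\varepsilon$, and note that $\lambda>3/2$.

\begin{lemma}[Branching]\label{branch}
Under these assumptions, let $\ell\ge\ell_0\ge n^\varepsilon$. Every exit arc $\sigma$ of a good square of side $\ell$ contains at least $(\ell/(R\ell_0))^\lambda$ disjoint exit arcs of good squares of side at least $\ell_0$. Each of these contains a joint.
\end{lemma}
\begin{proof}
An exit arc without a joint is monotone, so it meets $O(R)$ of the squares in \eqref{rich}. This proves the last statement.

The first is trivial if $\ell<R\ell_0$. Otherwise we use induction on $\ell$. For $0\le j\le T$, let $\nu_j$ be the number of squares of side $\ell M^{-j}$ that $\sigma$ meets. Then $\nu_0\le16$, and $\nu_T\ge R^{\lambda+\varepsilon}$ by \eqref{rich}. Choose $j$ to maximize $\nu_jM^{-j\lambda}$. It follows that
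\[
j\ge1\,,\qquad\nu_j\ge R^\varepsilon M^{j\lambda}\,,\qquad\nu_j\ge M^\lambda\,\nu_{j-1}\,.
\]
By Lemma~\ref{sparse}, at most $M\Lambda\,\nu_{j-1}\le\nu_j/2$ of these $\nu_j$ squares are not good. Among the good ones, we can select at least $\nu_j/32\ge M^{j\lambda}$ at mutual distance at least $3\ell M^{-j}$. The arc $\sigma$ contains an exit arc of each, and these are disjoint. The induction hypothesis applies to each of them.
\end{proof}

It remains to show that $\Gamma$ meets a large good square. Let $\ell$ be the power of $M$ in $(n/M^2,n/M]$. There are $O(M^4)$ regular squares of this side. By \eqref{rare}, all of them are good with probability tending to one.

Also with probability tending to one, $x^*\in[100\ell,n-100\ell]$. To see this at the left end, note first that $\min_{[0,L]}f\ge-C_\beta\sqrt{\alpha\log n}$ with probability tending to one, by \eqref{borell}. The middle third of $[0,n]$ carries at least $n/(4L)$ independent standard normal values of $X$, so there $\min X\le-\sqrt{\log n}$ with probability tending to one. This excludes $[0,L]$, provided that $\alpha$ was chosen small in terms of $\beta$.

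Next, compare $[L,100\ell]$ with $\lfloor M/1000\rfloor$ of its integer translates in the middle third, at mutual distance at least $L$. The minima of $X$ on all these intervals are independent and identically distributed. By symmetry and \eqref{anti}, with probability $1-O(1/M+M\delta\sqrt{\log n})$, the minimum on some translate is lower than that on $[L,100\ell]$ by more than $2\delta$. This excludes $[L,100\ell]$. The right end is treated in the same way.

Now take a point $(a,b)$ of $\Gamma$ at distance $20\ell$ from $(x^*,x^*)$. Since $a<x^*<b$, we have $b-a\ge20\ell$. So this point lies in a regular square of side $\ell$, which is good, and $\Gamma$ contains an exit arc of that square. As $M^2R\le n^\varepsilon$, Lemma~\ref{branch} with $\ell_0=n^\varepsilon$ gives
\[
N(f)\ge n^{(1-2\varepsilon)(\kappa-2\varepsilon)}.
\]
Since $\varepsilon$ is arbitrary, the proof of Theorem~\ref{universal} is complete.\hfill$\Box$

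\section{Random Polynomials}

\begin{theorem}[Chebyshev Ensemble]\label{cheb}
Consider the minimization of $p_n=\sum_{k=0}^n\xi_kT_k$ on $[-1,1]$, where the $T_k$ are the Chebyshev polynomials and the $\xi_k$ are independent standard normal variables. Almost surely, Algorithm~\ref{algo} reports the global minimizer. For every $\varepsilon>0$, with probability tending to one,
\begin{itemize}
\item[(i)] $n^{\kappa-\varepsilon}\le N(p_n)\le n^{\kappa+\varepsilon}$;
\item[(ii)] $\mu_{xx}$ changes sign at least $n^{\kappa-\varepsilon}$ times along the part of $\Gamma$ in $(-1,1)^2$.
\end{itemize}
Moreover, $\E N(p_n)=n^{\kappa+o(1)}$.
\end{theorem}
\begin{proof}
Outside a proper algebraic set of coefficients, the critical points of $p_n$ are simple, and its values at these points and at $\pm1$ are all different. So $p_n$ is almost surely generic, and Lemma~\ref{climb} applies.

Let $e_0=n^{-1/2}$ and $e_k(y)=\sqrt{2/n}\,\cos(\pi ky/n)$ be the cosine basis of $L^2[0,n]$. Put $f_n=\sum_{k=0}^n\xi_ke_k$. Up to an additive constant, $f_n(y)=\sqrt{2/n}\;p_n(\cos(\pi y/n))$, so $N(f_n)=N(p_n)$. We show that $(f_n)$ is nearly stationary.

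{\sc Step 1: Condition (a).} The variances of $f_n$ and $f_n'$ are bounded. W.o.p., $|f_n^{(j)}|\le\pi^jn$ for all $j\ge1$. If $f_n'$ then has $j$ zeros in $[i,i+1]$, the interpolation error formula gives
\[
|f_n(i+1)-f_n(i)|\le\pi^{j+1}n/j!\,.
\]
This increment is normal, and the term $k=1$ shows that its standard deviation is at least $n^{-3}$. For $j=\lceil\log^2n\rceil$ the inequality therefore fails for all $i$, w.o.p.

{\sc Step 2: Condition (b).} Write $\xi_k=\int_0^ne_k\,dW$, with $W$ a two-sided Brownian motion. Then
\[
f_n(y)=\int_0^n\big[D(y-z)+D(y+z)\big]\,dW(z)\,,\qquad D(y)=\frac{\sin\big((n+\frac12)\pi y/n\big)}{2n\sin\big(\pi y/(2n)\big)}\,.
\]
The kernel $D$ has period $2n$, and $|D(y)|+|D'(y)|=O(1/(1+|y|))$ on $[-n,n]$. It satisfies
\[
\int_{-n}^nD(z)\,D(z+y)\,dz=D(y)\,,\qquad D(0)=1+\frac1{2n}\,.
\]
Fix a smooth cutoff $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put $q(y)=D(y)\,\chi(y/L)$, so that $\|q\|_2^2=1+O(1/L)$, and define
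\[
X(y)=\|q\|_2^{-1}\int_\dR q(y-z)\,dW(z)\,.
\]
This process is stationary, has unit variance, and is uncorrelated at distances of at least $L$. Its derivative has bounded variance. For $|y|\le L$, its correlation is $D(y)+O(L^{-1/2})$. Now $D(y)\ge0$ for $|y|\le2n/(2n+1)$, and $|D(y)|\le1/(2|y|)$ on $[-n,n]$. So the correlation is at least $-2/3$ for large $n$, and the increments of $X$ have variance at most $10/3$.

On $[L,n-L]$, the decay of $D$ and $D'$ shows that $f_n-X$ and its derivative have variance $O(1/L)$. By \eqref{borell}, $|f_n-X|\le L^{-1/4}$ there, w.o.p. This verifies (b).

Theorem~\ref{universal} now gives (i). The statement about the mean follows, because the upper bound holds w.o.p.\ and $N(p_n)\le(n+2)^2$.

{\sc Step 3: Singular points.} We use the setting of Section~5.3. By Lemma~\ref{branch} with $\ell_0=n^{10\varepsilon}$, the trajectory contains at least $n^{(1-11\varepsilon)\lambda}$ disjoint exit arcs of good squares of side at least $n^{10\varepsilon}$. Consider one of them, and let $\ell'$ be the side of its square. By Lemma~\ref{branch} with $\ell_0=n^\varepsilon$, it contains at least $(\ell'n^{-2\varepsilon})^{3/2}\ge\ell'n^{2\varepsilon}$ joints. Its two projections contain only $O(\ell'n^\varepsilon)$ extremizers. So one coordinate, say $a$, passes the same extremizer twice. Two successive passages are in opposite directions.

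In the original variable, the arc is a smooth curve with the nonvanishing tangent field $(p_n'(b),p_n'(a))$. At the two passages $p_n'(a)=0$, so $p_n'(b)$ has opposite signs. Hence $\mu_{xx}=(p_n'(b)-p_n'(a))/(2t)$ changes sign on the arc. Since $\varepsilon$ is arbitrary, (ii) follows.
\end{proof}

\section{Conclusion}

Continued through its turning points, the Steklov trajectory finds the global minimizer of a generic univariate function. We have shown that its average cost has the exponent $(\sqrt{17}-1)/2$ for white noise, for polynomials with uniformly ordered real critical values, and for Gaussian Chebyshev polynomials. The same exponent holds in probability for all nearly stationary Gaussian objectives.

For the Chebyshev ensemble this has two consequences. An implementation that uses $t$ as the independent variable meets a singularity with probability tending to one as the degree grows. An implementation that follows the whole curve succeeds, but takes $n^{\kappa+o(1)}$ steps, although there are fewer than $n$ critical points.

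Some questions remain. For Gaussian objectives we have determined the exponent only, and not a constant or a limit law. For the number of singular points we have proved a lower bound only. Finally, our comparison requires the two ends of the window to see the same distribution of extreme values, so it does not cover noise added to a nonconstant trend.

\end{document}
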